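# Identification of the Distributionally Robust Random Utility Model with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributionally robust random utility model (DRO-RUM), demand can be inverted only after the analyst has chosen a nominal distribution, a $\phi$-divergence and a radius. This paper gives conditions under which choice probabilities determine all three. Utility contains random coefficients, and $\phi$ is finite, strictly convex and grows at least like $t\log t$. There are three results.

First, suppose that the coefficients have a density, full support and all exponential moments, and that mean utilities and characteristics vary freely. Then demand identifies the distribution of the coefficients, the whole function $\phi$ and the radius, up to a normalization that leaves the uncertainty set unchanged. Two alternatives suffice, and the additive shocks may have any unknown joint law with an exponential moment. Second, if in addition the radius is positive and the divergence satisfies a smoothness condition, as Kullback-Leibler does, demand identifies the joint law of the additive shocks up to one constant. Robust choice therefore reveals the distribution of utility levels, while ordinary random utility reveals only differences. Third, for a mixed logit nominal distribution with bounded atomless coefficients, and under a regularity condition on $\phi$, any open set of mean utilities and characteristics identifies all primitives. With a plain logit nominal distribution, demand depends on neither $\phi$ nor the radius.

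**Keywords:** Discrete choice, Nonparametric identification, Random coefficients, Distributionally robust optimization.

## 1 Introduction

In the additive random utility model (RUM), choice probabilities are the gradient of the expected maximum utility (McFadden, 1981). Melo, Müller and Schlotter (2023), henceforth MMS, replace this expectation by its supremum over all shock distributions within $\phi$-divergence $\rho$ of a nominal distribution $F$. The gradient of the resulting surplus is again a vector of choice probabilities. MMS invert it to recover mean utilities.

The inversion takes $(F,\phi,\rho)$ as known. An analyst who was unsure about one distribution must therefore supply a distribution, a convex function and a number. MMS close their paper by asking about the econometrics of this family of models and about the role of $\rho$. The first step toward an answer is to know whether data can distinguish one triple from another.

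The usual identification arguments do not apply. In a RUM, all observed probabilities are integrals against one fixed distribution. In the DRO-RUM, each choice problem has its own robust distribution, and in binary choice we observe only one number for each of them. Moreover, identification can fail completely. When the nominal shocks are iid Gumbel, the DRO-RUM is the multinomial logit (MNL) model for every $\phi$ and $\rho$.

We show that random coefficients change this conclusion. The nominal shock is $\varepsilon=Z\beta+\eta$, where $Z$ is a matrix of observed characteristics, $\beta$ is a vector of random coefficients and $\eta$ is an independent vector of additive shocks. One random coefficient is enough.

### 1.1 Contributions

Throughout, $\phi$ is finite, strictly convex and grows at least like $t\log t$, and $(\phi,\rho)$ is the same in all choice problems. Identification of $(\phi,\rho)$ is understood up to a normalization that does not change the uncertainty set.

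Our first result, Theorem 1, identifies $\phi$, $\rho$ and the distribution of $\beta$, with no parametric restriction on any of them. It assumes that $\beta$ has a density, full support and all exponential moments, and that demand is known for all mean utilities and characteristics. The law of $\eta$ is unknown and needs only an exponential moment. The result holds with two alternatives. It covers divergences such as $\chi^2$, for which the robust distribution gives zero weight to part of the population.

Our second result, Theorem 2, has no counterpart in the RUM. If in addition $\rho>0$ and the divergence is smooth in the sense of Assumption 3, demand identifies the whole joint law of $\eta$ up to a constant. This includes any random component common to all alternatives. Thus every primitive of the Kullback-Leibler (KL) model is identified.

Our third result, Theorem 3, dispenses with large support. The nominal model is a mixed logit with bounded coefficients, $\phi$ satisfies a regularity condition, and demand is known on an arbitrarily small open set. If the coefficients are atomless, all primitives are identified, even in binary choice. If $\phi$ is known, $\rho$ is identified if and only if the coefficients are not constant. Under standard instrumental variable conditions, these conclusions extend to market shares with endogenous prices.

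### 1.2 Related literature

The closest results concern the case $\rho=0$. Ichimura and Thompson (1998), Gautier and Kitamura (2013) and Fox (2021) identify random coefficient distributions using large support. Fox, Kim, Ryan and Bajari (2012) identify the mixed logit from local variation, and Theorem 3 contains a result of this kind as the case $\rho=0$. Allen and Rehbeck (2019, 2020) use the gradient structure of demand for identification beyond discrete choice. In these papers the distribution of heterogeneity does not respond to the choice problem. Kristensen and Zhu (2026) and Wang (2026) study identification under rational inattention.

In the literature on robustness, the divergence is usually chosen by the analyst, as in MMS, Christensen and Connault (2023) and Melo (2026). Hansen, Sargent and Tallarini (1999) give an example in which quantity data cannot separate robustness from discounting. In decision theory, a set of priors or a penalty function is unique when preferences over all acts on a given state space are known (Gilboa and Schmeidler, 1989; Maccheroni, Marinacci and Rustichini, 2006). Here the state is latent and the number of alternatives is fixed. We know of no earlier identification of a divergence function from choice probabilities.

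Several of our tools are borrowed. The duality in Lemma 1 is standard (Ben-Tal and Teboulle, 1987; Shapiro, 2017). Menus are used as convex test functions by Ergin and Sarver (2010) and Lu (2016), and the recovery of a distribution from kinked payoffs goes back to Breeden and Litzenberger (1978). The failure of identification in the MNL rests on the known independence between the maximum and the maximizer (Robertson and Strauss, 1981). The passage to market data follows Berry and Haile (2014).

Section 2 sets up the model. Sections 3 and 4 identify the uncertainty set and the additive shocks. Section 5 treats the mixed logit, and Section 6 concludes.

**Notation.** We write $x_+=\max\{x,0\}$, $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the maximum norm. Expectations $\mathbb E$ and probabilities $\mathbb P$ are nominal. A random variable $Y$ *has an exponential moment* if $\mathbb Ee^{a|Y|}<\infty$ for some $a>0$. It is *light-tailed* if this holds for all $a>0$. The letter $C$ denotes constants that may change from line to line. Tildes mark the objects of a second model.

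## 2 The DRO-RUM with Random Coefficients

### 2.1 The framework

Let $\mathcal J=\{0,\dots,J\}$ with $J\ge1$. Alternative $j$ has mean utility $u_j$ and characteristics $z_j\in\mathbb R^k$, which form the rows of $Z$. The maximum utility is
$$H(u,Z)=\max_{j\in\mathcal J}\{u_j+z_j^\top\beta+\eta_j\}.$$
A *model* is a quadruple $(F_\beta,F_\eta,\phi,\rho)$, where $F_\beta$ and $F_\eta$ are the nominal laws and $\rho\ge0$.

**Assumption 1.** *(i) The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly convex, $\phi(1)=0$, and $\liminf_{t\to\infty}\phi(t)/(t\log t)>0$. (ii) The vectors $\beta$ and $\eta$ are independent, $\|\beta\|$ is light-tailed, and $\|\eta\|$ has an exponential moment.*

Part (i) covers KL, $\chi^2$ and the Cressie-Read divergences with exponent above one. Some growth condition is needed. For the Hellinger divergence, for instance, the robust surplus is infinite when $\rho>0$ and the shocks have full support.

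For $Y$ with an exponential moment, define
$$\mathcal R(Y)=\sup\{\mathbb E[LY]:\ L\ge0,\ \mathbb EL=1,\ \mathbb E\phi(L)\le\rho\}.\tag{1}$$
The functional $\mathcal R$ is monotone and sublinear, and $\mathcal R(Y+c)=\mathcal R(Y)+c$. By the conditional Jensen inequality, it depends only on the law of $Y$. The robust surplus of MMS, with the law of $Z\beta+\eta$ as nominal distribution, and the associated demand are
$$W(u,Z)=\mathcal R(H(u,Z)),\qquad p(u,Z)=\nabla_uW(u,Z).\tag{2}$$
Since $W$ is convex and Lipschitz in $u$, the gradient exists for almost every $u$. The choice probabilities under a maximizer of (1) form a subgradient, so they equal $p$ at such points.

**Definition 1.** *The pairs $(\phi,\rho)$ and $(\tilde\phi,\tilde\rho)$ are equivalent if $\rho=\tilde\rho=0$, or if $\tilde\phi(t)=a\phi(t)+b(t-1)$ and $\tilde\rho=a\rho$ for some $a>0$ and $b\in\mathbb R$.*

Equivalent pairs give the same feasible set in (1), so no data can separate them. If $\phi$ is known, equivalence means $\rho=\tilde\rho$.

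### 2.2 Robust likelihoods

Let $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$, and let $\psi(s)=\phi^{*\prime}(s)$ be the unique maximizer. By Assumption 1, $\psi$ is continuous and nondecreasing, with
$$\psi(-\infty)=0,\qquad\psi(0)=1,\qquad\psi(\infty)=\infty,\qquad\psi(s)\le Ce^{C|s|}.$$
The last bound follows from $s\psi(s)\ge\phi(\psi(s))$ for $s\ge0$. In particular, $\psi$ is not a polynomial. Moreover,
$$\phi^*(s)=-\phi(0)+\int_{-\infty}^s\psi(r)\,dr,\qquad \phi(\psi(s))=s\psi(s)-\phi^*(s)=\phi(0)+\int_{-\infty}^sr\,d\psi(r).\tag{3}$$
We will also use the following implication:
$$A>0\ \text{ and }\ \psi(As+B)=\psi(s)\text{ for all large }s\quad\Longrightarrow\quad(A,B)=(1,0).\tag{4}$$
Otherwise, iterating the affine map or its inverse would give a sequence tending to $\infty$ on which $\psi$ is constant.

For $\mu\in\mathbb R$ and $\lambda>0$, define the convex function
$$\Phi_Y(\mu,\lambda)=\mu+\lambda\rho+\lambda\,\mathbb E\,\phi^*\!\left(\frac{Y-\mu}{\lambda}\right).$$

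**Lemma 1.** *Let Assumption 1(i) hold, let $\rho>0$, and let $Y$ have an exponential moment.*

*(i) We have $\mathcal R(Y)\le\Phi_Y$. If $L(x)=\psi((x-\mu)/\lambda)$ satisfies*
$$\mathbb EL(Y)=1,\qquad\mathbb E\phi(L(Y))=\rho,\tag{5}$$
*then $L(Y)$ is the unique maximizer in (1) and $\mathcal R(Y)=\Phi_Y(\mu,\lambda)$. Equations (5) hold at any minimizer of $\Phi_Y$ near which $\Phi_Y$ is finite.*

*(ii) If $Y$ is unbounded above, $\Phi_Y$ has a minimizer.*

*(iii) Let $Y$ and $V$ be light-tailed, with $Y$ unbounded above. Suppose that $|Y_\kappa-Y|\le\kappa V$ and $(Y_\kappa-Y)/\kappa\to\dot Y$ almost surely as $\kappa\downarrow0$. Then $\mathcal R(Y_\kappa)=\mathcal R(Y)+\kappa\,\mathbb E[L(Y)\dot Y]+o(\kappa)$.*

*Proof.* For any $L'\ge0$ that is bounded or feasible in (1), Fenchel's inequality gives
$$\Phi_Y(\mu,\lambda)\ge\mathbb E[L'Y]+\mu(1-\mathbb EL')+\lambda(\rho-\mathbb E\phi(L')),\tag{6}$$
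with equality only for $L'=\psi((Y-\mu)/\lambda)$. In the interior of its domain, $\Phi_Y$ has gradient $(1-\mathbb EL(Y),\ \rho-\mathbb E\phi(L(Y)))$, by convexity and (3). This proves (i).

For (ii), the choices $L'=1,0,2$ in (6) show that sublevel sets are bounded. The choice $L'=1_{\{Y>c\}}/\mathbb P(Y>c)$, with $c$ large, shows that $\lambda$ is bounded away from zero on them. They are closed by Fatou's lemma.

For (iii), take a minimizer $(\mu,\lambda)$ of $\Phi_Y$. Then $\mathbb E[L(Y)Y_\kappa]\le\mathcal R(Y_\kappa)\le\Phi_{Y_\kappa}(\mu,\lambda)$, and both bounds have the stated expansion by dominated convergence. $\square$

We call the function $L$ in (5) the *robust likelihood* of $Y$. When $\rho=0$ we set $L\equiv1$, and (5) and part (iii) remain true. One robust likelihood is enough to determine the uncertainty set.

**Lemma 2.** *Let $L$ and $\tilde L$ be robust likelihoods of $Y$ and $\tilde Y$ under $(\phi,\rho)$ and $(\tilde\phi,\tilde\rho)$. If $L=\tilde L$ on $\mathbb R$, and $L(Y)$ and $\tilde L(\tilde Y)$ have the same law, then the two pairs are equivalent.*

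*Proof.* The function $L$ is bounded exactly when $\rho=0$, so we may assume $\rho,\tilde\rho>0$. Integrating $L=\tilde L$ shows that $\lambda\phi^*((x-\mu)/\lambda)$ and its counterpart differ by a constant. So do their conjugates, $\lambda\phi(t)+\mu t$ and $\tilde\lambda\tilde\phi(t)+\tilde\mu t$. Evaluating at $t=1$ gives $\tilde\phi(t)=a\phi(t)+b(t-1)$ with $a=\lambda/\tilde\lambda$. Then (5) yields $\tilde\rho=a\rho$. $\square$

## 3 Identification of the Uncertainty Set

In this section and the next, two models *have the same demand* if, for every $Z$, $p(u,Z)=\tilde p(u,Z)$ for almost every $u$. All rows of $Z$ vary, including $z_0$.

**Assumption 2.** *$F_\beta$ is absolutely continuous and has support $\mathbb R^k$.*

**Theorem 1.** *Let $J\ge1$. If two models satisfy Assumptions 1 and 2 and have the same demand, then $F_\beta=\tilde F_\beta$ and $(\phi,\rho)$ is equivalent to $(\tilde\phi,\tilde\rho)$.*

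The proof starts from the fact that the robust likelihood is constant wherever the payoff is flat. On such a region the robust distribution is proportional to the nominal one, whatever the divergence.

*Proof.* **Step 1: removing the additive shocks.** Since the demands agree, $W-\tilde W$ depends only on $Z$. Let
$$W^0(u,Z)=\mathcal R\Big(\max_j\{u_j+z_j^\top\beta\}\Big).$$
We have $|W-W^0|\le\mathcal R(\|\eta\|)<\infty$, so $W(tu,tZ)/t\to W^0(u,Z)$ as $t\to\infty$. Hence $W^0-\tilde W^0$ also depends only on $Z$.

If $V$ is light-tailed, then $\mathcal R((V-n)_+)\to0$ as $n\to\infty$, because $\Phi_{(V-n)_+}(0,\lambda)\to\lambda\rho$ for every $\lambda>0$. Set $u_j=0$ and send the other mean utilities to $-\infty$. It follows that
$$W^0-\tilde W^0=\mathcal R(z_j^\top\beta)-\tilde{\mathcal R}(z_j^\top\tilde\beta)\qquad\text{for every }j.$$
The rows $z_0$ and $z_1$ vary independently, so this difference is constant. It vanishes at $Z=0$, and thus $W^0=\tilde W^0$.

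Fix $a\ne0$ and put $X=a^\top\beta$ and $\tilde X=a^\top\tilde\beta$. Both have densities and full support. We have shown that
$$\mathcal R(f(X))=\tilde{\mathcal R}(f(\tilde X))\quad\text{whenever }f\text{ is a maximum of two affine functions.}\tag{7}$$
For nonconstant $f$, the variable $f(X)$ is light-tailed and unbounded above. We may therefore differentiate (7) using Lemma 1(iii).

**Step 2: one robust distribution.** Let $L_*$ be the robust likelihood of $X$. Differentiate (7) at $\kappa=0$ for $f(x)=x+\kappa(x-c)_+$. This shows that $\mathbb E[L_*(X)(X-c)_+]$ is the same in both models for every $c$. Hence
$$L_*\,dF_X=\tilde L_*\,dF_{\tilde X}.\tag{8}$$
Let $c_*\in[-\infty,\infty)$ be the lower endpoint of the support of this measure. Both $L_*$ and $\tilde L_*$ are positive exactly on $(c_*,\infty)$.

**Step 3: the nominal distribution above $c_*$.** The maximizer in (1) for $(X-c)_+$ takes a constant value $\ell_c$ on $\{X\le c\}$. If $\ell_c=0$, this maximizer equals $\psi((X-c-\mu)/\lambda)$ everywhere. By Lemma 1(i), it is then also the maximizer for $X$, so $c\le c_*$. Thus $\ell_c>0$ for $c>c_*$.

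Put $I(c)=\mathbb E(c-X)_+>0$, so that $I'=F_X$. Apply (7) to $f(x)=\max\{x-c,\kappa(c-x)\}$, and differentiate in $c$ and in $\kappa$ at $\kappa=0$. We obtain
$$\ell_cF_X(c)=\tilde\ell_cF_{\tilde X}(c),\qquad\ell_cI(c)=\tilde\ell_c\tilde I(c).$$
Taking the ratio gives $(\log I)'=(\log\tilde I)'$ on $(c_*,\infty)$. So $I$ and $\tilde I$ are proportional there, and so are their derivatives. Letting $c\to\infty$ yields
$$F_X=F_{\tilde X}\quad\text{on }(c_*,\infty).\tag{9}$$

**Step 4: the uncertainty set.** By (8), (9) and continuity, $L_*=\tilde L_*$ on $(c_*,\infty)$. Both vanish elsewhere. By (9), $L_*(X)$ and $\tilde L_*(\tilde X)$ have the same law. Lemma 2 shows that the two pairs are equivalent, and from now on we take them to be equal.

**Step 5: the nominal distribution below $c_*$.** It remains to treat the case $c_*>-\infty$. Then $\rho>0$, $\psi$ has a largest zero $s_0$, and $L_*(x)=\psi(s_0+(x-c_*)/\lambda_*)$ for some $\lambda_*>0$. Let $\Delta$ be the difference of the densities of $X$ and $\tilde X$. Suppose that $\Delta$ is not zero almost everywhere, and let $b\le c_*$ be the upper endpoint of its essential support.

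Choose $\alpha>0$ so small that $\mathbb E\psi(s_0+\alpha(X-b+1))\le1/2$. Fix $x_0\in(b-1,b)$. For $c\ge b$ and $\gamma\ge0$, put
$$f(x)=s_0+\alpha(x-x_0)+\gamma(x-c)_+.$$
We first choose $c$ and $\gamma$ so that $\psi(f(X))$ satisfies (5). The mean $\mathbb E\psi(f(X))$ is continuous in $(c,\gamma)$. It is strictly increasing in $\gamma$ by (4), is at most $1/2$ at $\gamma=0$, and tends to $\infty$ with $\gamma$. It therefore equals one at a unique $\gamma(c)>0$, which is continuous in $c$.

Let $d(c)=\mathbb E\phi(\psi(f(X)))$ for $\gamma=\gamma(c)$. We have $\mathbb E[\psi(f(X))1_{\{X>c\}}]\ge1/2$. Since $\phi$ is superlinear, Jensen's inequality gives $d(c)\to\infty$ as $c\to\infty$.

Now take $c=b$. On $(-\infty,c_*]$ we have $L_*=0\le\psi\circ f$, with strict inequality at $c_*$. On $[c_*,\infty)$, both functions are compositions of $\psi$ with affine maps. They have equal means, so there is $x_1$ such that $L_*-\psi\circ f$ is nonpositive to the left of $x_1$ and nonnegative to the right. Since $s$ is a subgradient of $\phi$ at $\psi(s)$,
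$$\rho-d(b)\ge\mathbb E\big[(f(X)-f(x_1))\,(L_*(X)-\psi(f(X)))\big]\ge0.$$
By continuity, $d(c)=\rho$ for some $c\ge b$. Fix this $c$ and $\gamma=\gamma(c)$.

By Lemma 1(i), the maximizer for $f(X)$ is $\psi(f(X))$. The maximizer for $f(\tilde X)$ is $\psi(Af(\tilde X)+B)$ for some $A>0$ and $B$. Differentiate (7) separately in $c$ and in $\gamma$. The two nominal laws agree on $(c,\infty)$, so
$$\int_c^\infty\big[\psi(f)-\psi(Af+B)\big]\,h\,dF_X=0\qquad\text{for every affine }h.$$
Take $h=f-(Af+B)$, which is affine on $(c,\infty)$. The integrand is then nonnegative, so $\psi(f)=\psi(Af+B)$ on $(c,\infty)$. By (4), $(A,B)=(1,0)$.

Consequently $\mathbb E\psi(f(X))=\mathbb E\psi(f(\tilde X))=1$. Writing $r=b-x_0$, this reads
$$\int_0^r\psi\big(s_0+\alpha(r-v)\big)\,\Delta(b-v)\,dv=0\qquad\text{for every }r\in(0,1).$$
The convolution theorem of Titchmarsh (1926) states that if the convolution of two integrable functions on $(0,1)$ vanishes there, then they vanish almost everywhere on intervals $(0,r_1)$ and $(0,r_2)$ with $r_1+r_2\ge1$. Here $\psi(s_0+\alpha v)>0$ for all $v>0$. Hence $\Delta=0$ almost everywhere on $(b-1,b)$, contrary to the definition of $b$.

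Thus $a^\top\beta$ and $a^\top\tilde\beta$ have the same law for every $a$, and $F_\beta=\tilde F_\beta$ by the Cramér-Wold theorem. $\square$

The proof has two further implications. First, the additive shocks enter only through the bound $|W-W^0|\le C$. The theorem therefore also applies to the model in Section 4.2 of MMS, where $\eta$ is Gumbel and only $F_\beta$ is uncertain. Second, one may fix $z_0=0$ if $J\ge2$. Step 1 with $j=0$ then gives $W^0=\tilde W^0$, and (7) follows by letting $u_0\to-\infty$.

## 4 Identification of Utility Levels

When $\rho=0$, adding the same random variable to every $\eta_j$ leaves demand unchanged. When $\rho>0$, such a variable affects how the robust distribution weights different individuals. We now show that this effect reveals the entire law of $\eta$.

**Assumption 3.** *The function $\psi$ is infinitely differentiable, and $|\psi^{(n)}|\le C_n(1+\psi)$ for each $n$.*

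The KL divergence, $\phi(t)=t\log t-t+1$, has $\psi(s)=e^s$ and satisfies this assumption. So does the sum of $\chi^2$ and any positive multiple of KL.

**Theorem 2.** *Let $J\ge1$, and let two models satisfy Assumptions 1 and 2. Suppose that the first also satisfies Assumption 3 and has $\rho>0$. Then they have the same demand if and only if $F_\beta=\tilde F_\beta$, the pairs $(\phi,\rho)$ and $(\tilde\phi,\tilde\rho)$ are equivalent, and $\tilde\eta$ has the law of $\eta+c\mathbf 1$ for a constant $c$.*

The proof reads the moments of the maximum utility from an expansion of the surplus. Let $X$ be the first coordinate of $\beta$, and let $f(x)=x+\kappa(x-c)_+$ with $\kappa\ge0$. Under Assumptions 1–3, the Hessian of $\Phi_{f(X)}$ is
$$\frac1\lambda\,\mathbb E\left[\psi'(\xi)\begin{pmatrix}1&\xi\\ \xi&\xi^2\end{pmatrix}\right],\qquad\xi=\frac{f(X)-\mu}\lambda.\tag{10}$$
It is positive definite because $\xi$ has full support. For $\rho>0$, let $(\mu_f,\lambda_f)$ be the unique minimizer and let $\xi_f$ be the corresponding $\xi$.

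**Lemma 3.** *Let Assumptions 1–3 hold and $\rho>0$. Let $Y_t$ and $\tilde Y_t$ be random variables with $|Y_t|,|\tilde Y_t|\le U$ for all $t$, where $U$ has an exponential moment.*

*(i) For large $t$, equations (5) for $tf(X)+Y_t$ have a solution $(\mu_t,\lambda_t)$, with $\lambda_t\to\infty$.*

*(ii) Suppose that $\mathbb E[\tilde Y_t^m-Y_t^m\mid X]$ is zero for $m<n$, and equals $D(X)$ for $m=n$, where $D$ does not depend on $t$. Then*
$$\lim_{t\to\infty}t^{n-1}\Big[\mathcal R(tf(X)+\tilde Y_t)-\mathcal R(tf(X)+Y_t)\Big]=\frac{\lambda_f^{1-n}}{n!}\,\mathbb E\big[\psi^{(n-1)}(\xi_f)D(X)\big].$$

*Proof.* Put $\Phi_t=\Phi_{f(X)+Y_t/t}$, and define $\tilde\Phi_t$ in the same way. Let $K$ be a small closed disc around $(\mu_f,\lambda_f)$. All derivatives of $\phi^*$ grow at most exponentially. Hence $\Phi_t$ and $\tilde\Phi_t$ are finite on $K$ for large $t$, and they converge uniformly there to $\Phi_{f(X)}$. By convexity, they have global minimizers that tend to $(\mu_f,\lambda_f)$. Part (i) follows from Lemma 1(i) after multiplying the minimizer by $t$.

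Taylor's formula gives, uniformly on $K$,
$$(\tilde\Phi_t-\Phi_t)(\mu,\lambda)=\frac{\lambda^{1-n}}{n!\,t^n}\,\mathbb E\Big[\psi^{(n-1)}\Big(\frac{f(X)-\mu}{\lambda}\Big)D(X)\Big]+O(t^{-n-1}).$$
Indeed, the lower-order terms cancel, and the remainder is at most $Ct^{-n-1}\mathbb E[U^{n+1}e^{C(|X|+U/t)}]$. The difference $\min\tilde\Phi_t-\min\Phi_t$ lies between the values of $\tilde\Phi_t-\Phi_t$ at the two minimizers. Since $\mathcal R(tf(X)+Y_t)=t\min\Phi_t$, part (ii) follows. $\square$

*Proof of Theorem 2.* Sufficiency is immediate. For necessity, Theorem 1 allows us to use the same $\phi$, $\rho$ and $\beta$ in both models. Set all characteristics except the first equal to zero, so that the $z_j$ are scalars multiplying $X$.

**Step 1: normalization.** By Lemma 3(i), there is $t_0$ with the following property. For $z_j\ge t_0$, equations (5) for $z_jX+\eta_j$ have a solution $(\mu,\lambda)$ with $\lambda$ large enough that $\Phi_{H(u,Z)}(\mu,\lambda)$ is finite for all $(u,Z)$. Now
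$$\mathcal R(z_jX+\eta_j)\le W(u,Z)\le\Phi_{H(u,Z)}(\mu,\lambda)\qquad\text{when }u_j=0.$$
As the other mean utilities tend to $-\infty$, the right side tends to the left side by dominated convergence. The same holds in the second model, after increasing $t_0$.

The difference $W-\tilde W$ does not depend on $u$. On the set where all $z_j\ge t_0$, we have just shown that it is a function of $z_0$ alone and also a function of $z_1$ alone. It is therefore constant there. Adding a constant to $\tilde\eta$, we may assume that $W=\tilde W$ on this set.

Put $h_v=\max_j\{v_j+\eta_j\}$ and $D_n(v)=\mathbb E\tilde h_v^n-\mathbb Eh_v^n$. We prove by induction that $D_n\equiv0$. Let $n\ge1$ and assume $D_m\equiv0$ for $m<n$. By the binomial theorem, $D_n(v+c\mathbf 1)=D_n(v)$ for all $c$.

**Step 2: $D_n$ is constant.** Fix $u,\zeta\in\mathbb R^{J+1}$ and take $z_j=t+\zeta_j$. Then $H=tX+h_{u+\zeta X}$. Lemma 3 with $f(x)=x$ gives
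$$\int D_n(u+\zeta x)\,\nu(dx)=0,\qquad\nu(dx)=\psi^{(n-1)}\Big(\frac{x-\mu_f}{\lambda_f}\Big)F_X(dx).\tag{11}$$
The signed measure $\nu$ is nonzero, since $\psi$ is not a polynomial. It has all exponential moments, so $\int x^r\,d\nu\ne0$ for some $r\ge0$.

The function $D_n$ is continuous and has polynomial growth. Equation (11) remains valid for its convolution with a smooth compactly supported function $\chi$. Replace $\zeta$ by $s\zeta$ and differentiate $r$ times at $s=0$. This gives $(\zeta\cdot\nabla)^r(D_n*\chi)\equiv0$ for all $\zeta$. So $D_n*\chi$ is a polynomial of degree less than $r$, and so is $D_n$.

If $v_0=0$ and $v_j<0$ for $j\ge1$, then $D_n(sv)\to\mathbb E\tilde\eta_0^n-\mathbb E\eta_0^n$ as $s\to\infty$. A polynomial in $s$ with a finite limit is constant, so $D_n(v)=D_n(0)$. Translating along $\mathbf 1$, we see that $D_n$ is constant on an open set. Hence it equals a constant $\delta$ everywhere.

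**Step 3: the constant is zero.** Take $(u_j,z_j)=(0,t)$ for $j\ne1$, and $(u_1,z_1)=(-t\kappa c,\ t(1+\kappa))$. Then $H=tf(X)+h_{v_t(X)}$, where $f(x)=x+\kappa(x-c)_+$ and the largest coordinate of $v_t(X)$ is zero. In particular, $|h_{v_t(X)}|\le\|\eta\|$. Suppose that $\delta\ne0$. Lemma 3 yields
$$\mathbb E\,\psi^{(n-1)}(\xi_f)=0\qquad\text{for all }\kappa\ge0,\ c\in\mathbb R.\tag{12}$$
For $n=1$ this contradicts (5), so let $n\ge2$.

By (10) and the implicit function theorem, $(\mu_f,\lambda_f)$ is differentiable in $\kappa$. Let $\xi$ and $\dot\xi$ be the value and the derivative of $\xi_f$ at $\kappa=0$. Then $\dot\xi$ is a positive multiple of $(X-c)_+$ plus an affine function of $\xi$. Differentiating (5) and (12) gives
$$\mathbb E[\psi'(\xi)\dot\xi]=\mathbb E[\xi\psi'(\xi)\dot\xi]=\mathbb E[\psi^{(n)}(\xi)\dot\xi]=0.$$
Since (10) is invertible, there are $a$ and $b$, independent of $c$, such that
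$$q(s)=\psi^{(n)}(s)-(a+bs)\psi'(s)$$
satisfies $\mathbb Eq(\xi)=\mathbb E[\xi q(\xi)]=0$. It follows that $\mathbb E[q(\xi)(X-c)_+]=0$ for every $c$. By full support and continuity, $q\equiv0$.

Integrating and using (3), we find
$$\psi^{(n-1)}=a\psi+b\,\phi\circ\psi+a'$$
for a constant $a'$. Assumption 3 and the superlinearity of $\phi$ force $b=0$. Taking expectations at $\xi$ gives $a'=-a$. Thus $\psi^{(n-1)}(s)\to-a$ as $s\to-\infty$. Since $\psi$ is bounded there and $n\ge2$, we must have $a=0$. But then $\psi$ is a polynomial, a contradiction. Hence $\delta=0$, which completes the induction.

The variables $h_v$ and $\tilde h_v$ now have the same moments, and each has an exponential moment. They therefore have the same law. Since $\mathbb P(h_v\le0)=F_\eta(-v)$, we conclude that $F_\eta=\tilde F_\eta$. $\square$

Under the conditions of Theorem 2, the nominal distribution of realized utility $H(u,Z)$ is identified up to one constant, common to all choice problems. Its variance and the differences between its quantiles are therefore identified. In a RUM, these quantities can be changed by a common shock without changing any choice.

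## 5 A Robust Mixed Logit Model

The preceding results use unbounded variation. With Gumbel additive shocks, local variation is enough. In this section the outside option has $u_0=0$ and $z_0=0$.

**Assumption 4.** *The $\eta_j$ are iid Gumbel with location zero and scale $T>0$, and $F_\beta$ has compact support. The set $\Lambda=\{\lambda>0:\int_0^\infty\psi(s)e^{-\lambda s}ds<\infty\}$ is open.*

For KL, $\Lambda=(1,\infty)$. If $\phi(t)/(t\log t)\to\infty$, then $\Lambda=(0,\infty)$. We do not assume that $\phi$ is differentiable or that $T$ is known.

### 5.1 Identification from an open set

**Theorem 3.** *Let two models satisfy Assumptions 1 and 4. Suppose that their demands agree on a nonempty open set of values of $(u_j,z_j)_{j\ge1}$. Then the following statements hold:*

*(i) $T=\tilde T$ and $F_\beta=\tilde F_\beta$.*

*(ii) If $F_\beta$ is not a point mass and $\phi=\tilde\phi$, then $\rho=\tilde\rho$.*

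*(iii) If $F_\beta$ is atomless, or if $J\ge2$ and $F_\beta$ has infinite support, then $(\phi,\rho)$ and $(\tilde\phi,\tilde\rho)$ are equivalent.*

*Conversely, if $F_\beta$ is a point mass, demand is MNL for every $(\phi,\rho)$ allowed by the assumptions.*

For $\rho=0$, demand is real analytic and extends uniquely from an open set. With an arbitrary divergence we obtain a slightly weaker form of regularity, which still gives a unique extension.

Let $\mathcal Q$ be the class of smooth functions whose derivatives of order $n$ are locally bounded by $C^{n+1}n!\,(\log(n+e))^n$. This Denjoy-Carleman class contains the analytic functions. It is closed under sums, products, composition and differentiation, and the implicit function theorem holds in it. It is also *quasianalytic*: a function in $\mathcal Q$ on a connected open set that vanishes on a nonempty open subset vanishes identically. See Komatsu (1979) and Thilliez (2008, Sections 1.3, 1.4 and Example 2.1.1).

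Changing $T$ only rescales $(u,Z)$, so take $T=1$ for now. Put
$$y_j=e^{u_j},\qquad N=1+\sum_{j\ge1}y_je^{z_j^\top\beta}.$$
Then $H$ has the law of $\log N+g$, where $g$ is standard Gumbel and independent of $\beta$. We use this representation to define $H$ and $W$ on the open set $\Omega$ of all $(y,Z)$ for which $N>0$ on the support of $F_\beta$. This set contains $\{y\ge0\}$.

**Lemma 4.** *Let Assumptions 1 and 4 hold with $T=1$. Then $W$ belongs to $\mathcal Q$ on $\Omega$. At each point of $\Omega$, $H$ has a robust likelihood $L$, and*
$$\frac{\partial W}{\partial y_j}=\mathbb E\big[e^{z_j^\top\beta}B(N)\big],\qquad\mathbb E[NB(N)]=1,\qquad\text{where }B(x)=\int_0^\infty L(-\log\tau)\,e^{-x\tau}d\tau.\tag{13}$$

*Proof.* If $\rho=0$, then $W=\mathbb E\log N+\mathbb Eg$ and $B(x)=1/x$, and the claims are clear. Let $\rho>0$. Write
$$P(r)=\mathbb P(H\le r)=\mathbb E\exp(-Ne^{-r}).$$
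By (3),
$$\Phi_H(\mu,\lambda)=\mu+\lambda(\rho-\phi(0))+\lambda\int_{\mathbb R}\psi(s)\,[1-P(\mu+\lambda s)]\,ds.\tag{14}$$
As $r\to\infty$, $1-P(r)$ is of exact order $e^{-r}$. Hence $\Phi_H$ is finite exactly on the open set $\mathbb R\times\Lambda$. We claim that it belongs to $\mathcal Q$ jointly in $(y,Z,\mu,\lambda)$.

Since $\beta$ is bounded, $P$ is entire in $(y,Z,r)$. For $s\ge0$ and complex parameters near a given real point, $|1-P(\mu+\lambda s)|\le Ce^{-s\operatorname{Re}\lambda}$. The integral over $s\ge0$ is therefore analytic.

For $s\le0$, $\psi$ is integrable and at most one, so it suffices to treat $\int_{-\infty}^0\psi(s)P(\mu+\lambda s)\,ds$. For complex $(y,Z)$ near the given point, $N$ is bounded away from zero and $|\arg N|\le1/2$. Thus $|P(r)|\le\exp(-ce^{-\operatorname{Re}r})$ for $|\operatorname{Im}r|\le1/2$ and some $c>0$. By Cauchy's estimates, and after decreasing $c$, each derivative of order $n$ of $P(\mu+\lambda s)$ in the real parameters is at most
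$$C^{n+1}n!\,(1+|s|)^n\exp(-ce^{c|s|}).$$
If $e^{c|s|/2}\le n$, then $1+|s|\le C\log(n+e)$. Otherwise,
$$n\log(1+|s|)\le e^{c|s|/2}\log(1+|s|)\le\tfrac c2e^{c|s|}+C.$$
Integrating over $s\le0$ gives the bound $C^{n+1}n!(\log(n+e))^n$, which proves the claim.

By (3), the gradient of $\Phi_H$ in $(\mu,\lambda)$ is
$$(1,\ \rho-\phi(0))-\int(1,s)\,[1-P(\mu+\lambda s)]\,d\psi(s).$$
Its Hessian is $\int(1,s)^\top(1,s)\,P'(\mu+\lambda s)\,d\psi(s)$. This matrix is positive definite, because $P'>0$ and $d\psi$ is nonzero and atomless. By Lemma 1 and the implicit function theorem, the minimizer exists, is unique and belongs to $\mathcal Q$. Hence $W\in\mathcal Q$.

To obtain the first identity in (13), differentiate (14) in $y_j$ at the minimizer and substitute $\tau=e^{-\mu-\lambda s}$. The second identity is $\mathbb EL(H)=1$, since given $\beta$, the variable $e^{-H}$ is exponential with rate $N$. $\square$

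The function $B$ depends on $(y,Z)$. Since $L(-\log\tau)$ is nonincreasing in $\tau$ and integrable near zero, $B$ is analytic on $(0,\infty)$. By uniqueness of the Laplace transform, $B$ determines $L$.

*Proof of Theorem 3.* If $\beta$ is constant, (13) gives $B(N)=1/N$ and $p_j=y_je^{z_j^\top\beta}/N$. This proves the converse statement.

(i) By Lemma 4, the two demands belong to $\mathcal Q$ as functions of $(u,Z)$. They therefore agree everywhere. At $y=0$ we have $N=1$ and $B(1)=1$. Restoring the scale in (13), we get
$$e^{-u_1/T}p_1(u,Z)\to\mathbb Ee^{z_1^\top\beta/T}\qquad\text{as }u_1,\dots,u_J\to-\infty.$$
This determines $T$ and the moment generating function of $\beta$. From now on take $T=1$. The functions $W$ and $\tilde W$ differ by a constant on $\{y\ge0\}$, since their values at $y=0$ do not depend on $Z$.

(ii) Fix $a\in\mathbb R^k$, and put $X=a^\top\beta$ and $M(t)=\mathbb Ee^{tX}$. Take $z_1=ta$ and $y_j=0$ for $j\ge2$, and write $y$ for $y_1$. Let $(\mu_0,\lambda_0)$, $L_0$ and $B_0$ refer to $y=0$, where $H=g$. For $\rho>0$, expanding (14) gives
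$$\Phi_H=\Phi_g+\sum_{i=1}^ny^iM(it)A_i(\mu,\lambda)+O(y^{n+1}),$$
uniformly on a small closed disc around $(\mu_0,\lambda_0)$. The functions $A_i$ are smooth and do not depend on $t$, and $A_i(\mu_0,\lambda_0)=B_0^{(i-1)}(1)/i!$.

Let $V(m_1,\dots,m_n)$ be the minimum of $\Phi_g+\sum_im_iA_i$ on this disc. By the implicit function theorem, $V$ is smooth near zero, with $\partial_iV(0)=A_i(\mu_0,\lambda_0)$. Also,
$$W=V\big(yM(t),\dots,y^nM(nt)\big)+O(y^{n+1}).$$
So the coefficient of $y^n$ in $W$ is $B_0^{(n-1)}(1)M(nt)/n!$, plus a linear combination of products $M(n_1t)\cdots M(n_rt)$ with $r\ge2$, $n_i\ge1$ and $\sum_in_i=n$. For $\rho=0$ the same holds, with no products. Comparing the two models gives, for all $t$,
$$\big[B_0^{(n-1)}(1)-\tilde B_0^{(n-1)}(1)\big]M(nt)=\sum_{r\ge2}\ \sum_{n_1+\dots+n_r=n}c_{n_1,\dots,n_r}\prod_{i=1}^rM(n_it),\tag{15}$$
where the coefficients do not depend on $t$.

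Choose $a$ so that $X$ is not constant. Then $M(2t)/M(t)^2$ is not constant, and (15) with $n=2$ gives $B_0'(1)=\tilde B_0'(1)$. Together with (5), this says that
$$\mathbb E[(L_0-\tilde L_0)(g)]=\mathbb E[(L_0-\tilde L_0)(g)\,e^{-g}]=0.$$
If $\phi=\tilde\phi$, both likelihoods are compositions of $\psi$ with affine maps, the zero map corresponding to radius zero. So either $L_0-\tilde L_0$ has constant sign, or $(L_0-\tilde L_0)(r)(e^{-r}-e^{-r_1})$ does for some $r_1$. In both cases $L_0=\tilde L_0$, and (5) gives $\rho=\tilde\rho$.

(iii) By (i) and Lemma 2, it suffices to find one point $(y,Z)$ at which $B=\tilde B$.

Suppose first that $F_\beta$ is atomless. Let $a$ be a point of its support with the largest Euclidean norm. Then $X=a^\top\beta$ has no atom at its maximum $\bar x$. The function $K=\log M$ is convex with $K(0)=0$. For $t\ge0$, every product in (15) therefore satisfies
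$$K(nt)-\sum_iK(n_it)\ge K(2t)-2K(t).$$
The right side is unbounded. Indeed, if it were at most $C$, iteration would give $K(2^mt)\le2^m(K(t)+C)$. Letting $m\to\infty$ would give $\mathbb Ee^{t(X-\bar x)}\ge e^{-C}$ for all $t\ge0$, and hence an atom at $\bar x$.

Divide (15) by $M(nt)$ and pass to the limit along a sequence on which $K(2t)-2K(t)\to\infty$. We find that all derivatives of $B_0$ and $\tilde B_0$ agree at $1$. Hence $B_0=\tilde B_0$.

Suppose next that $J\ge2$ and that $F_\beta$ has infinite support. Choose $a$ so that $X=a^\top\beta$ has infinite support. Take $y_1=1$, $z_1=a$, $z_2=ta$ and $y_j=0$ for $j\ge2$. At this point $B$ does not depend on $t$, and
$$\frac{\partial W}{\partial y_2}=\mathbb E\big[e^{tX}B(1+e^X)\big].$$
This expression is the same in both models for every $t$. So $B(1+e^x)=\tilde B(1+e^x)$ on the support of $X$. That set is infinite and compact, and analyticity gives $B=\tilde B$. $\square$

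The converse statement applies to the numerical experiments in Section 5 of MMS, which use KL and an iid Gumbel nominal distribution. The exact robust probabilities in that design are the MNL probabilities for every $\rho$. The departures from MNL reported there cannot be a property of the model.

**Example 1 (KL divergence).** Let $J=k=T=1$, $y=e^{u_1}$ and $M(z)=\mathbb Ee^{z\beta}$. For KL we have $L_0(r)=e^{\theta r}/\Gamma(1-\theta)$ and $B_0(x)=x^{\theta-1}$, where $\theta\in[0,1)$ solves
$$\rho=-\theta\,\frac{\Gamma'(1-\theta)}{\Gamma(1-\theta)}-\log\Gamma(1-\theta).$$
The expansion in the proof, together with the MNL formula at $z=0$, gives
$$p_1=yM(z)-y^2\big[(1-\theta)M(2z)+\theta M(z)^2\big]+O(y^3).$$
The first coefficient determines $F_\beta$. The second exceeds its mixed logit value by $\theta\operatorname{Var}(e^{z\beta})$. It determines $\rho$ exactly when $\beta$ is not constant.

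### 5.2 Market data

In applications, mean utilities contain unobserved demand shocks. Suppose that we know the joint distribution, across markets, of shares $\sigma$, characteristics $Z$, utility shifters $x\in\mathbb R^J$ and instruments $w$. The matrix $Z$ may include prices. A model *rationalizes* these data if there is an integrable demand shock $\omega\in\mathbb R^J$ such that
$$\sigma=p(x+\omega,Z),\qquad\mathbb E[\omega\mid x,w]=0.$$
As in Berry and Haile (2014), the instruments are *complete* if, for integrable $b(\sigma,Z)$, the condition $\mathbb E[b(\sigma,Z)\mid x,w]=0$ implies $b(\sigma,Z)=0$ almost surely.

**Corollary 1.** *Let two models satisfy Assumptions 1 and 4 and rationalize the same market data. Suppose that the instruments are complete and that, in the first model, the support of $(x+\omega,z_1,\dots,z_J)$ has nonempty interior. Then $\omega=\tilde\omega$ almost surely, and statements (i)–(iii) of Theorem 3 hold.*

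*Proof.* We first show that $p(\cdot,Z)$ is injective. Otherwise the convex function $W(\cdot,Z)$ would be affine on a segment. By Lemma 4 and quasianalyticity, it would be affine on the whole line through that segment. This is impossible, because $W(u,Z)-\max\{0,u_1,\dots,u_J\}$ is bounded in $u$.

Hence $\omega-\tilde\omega=p^{-1}(\sigma;Z)-\tilde p^{-1}(\sigma;Z)$ is a function of $(\sigma,Z)$ with zero conditional mean. By completeness it vanishes. By continuity, $p=\tilde p$ on the support of $(x+\omega,Z)$, and Theorem 3 applies. $\square$

## 6 Final Remarks

Under the conditions of Theorem 1 or of Theorem 3(iii), the divergence and the radius of the DRO-RUM are determined by demand, together with the distribution of the random coefficients. Within these classes, a model with $\rho>0$ is never observationally equivalent to one with $\rho=0$. Under the conditions of Theorem 2, robust choice also reveals the distribution of utility levels.

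These results concern population choice probabilities, and we have not derived rates of estimation. Theorems 1 and 2 use large values of the characteristics, and Theorem 3 uses unique continuation. Nonparametric estimation of $\phi$ should therefore be expected to be ill-posed.

Two identification questions remain open. We do not know whether Theorem 2 holds without Assumption 3, in particular for the $\chi^2$ divergence. Also, for a latent class logit with at least two distinct classes, Theorem 3 identifies $\rho$ given $\phi$, but it does not settle whether $\phi$ itself is identified.
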